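# The Reach of Reduction Techniques for the Planar Maximum-Weight Connected Subgraph Problem with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduction techniques alone solve many benchmark instances of the maximum-weight connected subgraph problem. We study how far they can go on planar graphs when each vertex is non-negative independently with a fixed probability $q\in(0,1)$ and the magnitudes of the weights are arbitrary. Consider the algorithm that contracts adjacent non-negative vertices and then runs a dynamic program on a tree decomposition. We prove, for every class of planar graphs, that if any algorithm solves these instances in quasi-polynomial time, then with high probability this one does. The proof assumes that SAT requires circuits of size $2^{N^\delta}$ for some $\delta>0$. The hard instances have independent, but not identically distributed, weights.

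We then obtain exact thresholds. On every periodic planar lattice the algorithm is polynomial with high probability if $q$ is at least the site percolation threshold. Below this threshold no algorithm is polynomial unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. On arbitrary plane triangulations the expected running time is $n^{1+o(1)}$ for all $q\ge 1/2$. The results carry over to the prize-collecting Steiner tree problem with uniform edge costs.

## 1 Introduction

In the *maximum-weight connected subgraph problem* (*MWCSP*) one is given a graph $G=(V,E)$ with weights $p:V\to\mathbb Q$. The task is to find a non-empty connected set $S\subseteq V$ that maximizes $p(S):=\sum_{v\in S}p_v$. The problem is $\mathcal{NP}$-hard even on planar graphs, which arise when the vertices are parcels of land or regions of an image.

In practice the MWCSP is often easy. Rehfeldt, Koch and Maher [21] solved all 119 of their benchmark instances by reduction techniques alone. Their most effective method was a combination of basic tests that rests on contracting adjacent non-negative vertices. Stronger tests were developed later [20]. This raises two questions. On which graphs do elementary reductions make the problem tractable? And can more elaborate techniques succeed on graphs where the elementary ones fail?

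We address both questions for planar graphs with random signs and arbitrary magnitudes. Let $q$ be the probability that a vertex is non-negative. Let CD be the algorithm that contracts adjacent non-negative vertices and solves the remaining instance on a tree decomposition.

1. *All planar graphs* (Theorem 6). Assume that SAT requires circuits of size $2^{N^\delta}$ for some $\delta>0$. Then a class of planar graphs admits a quasi-polynomial algorithm if and only if CD is one. In this model, no further reduction test, bound or branching rule makes an additional class solvable in quasi-polynomial time.
2. *Lattices* (Theorem 7). On a periodic planar lattice with site percolation threshold $q_c$, CD is polynomial with high probability for $q\ge q_c$. For $q<q_c$ no algorithm is polynomial unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.
3. *Triangulations* (Theorem 9). On every connected plane graph with $O(\log n)$ non-triangular faces, CD takes expected time $n^{1+O(1/\log\log n)}$ for $q\ge1/2$. The critical value $q=1/2$ is included, and with it independent symmetric noise.

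The upper bounds allow the weights to be chosen after the signs are known. The lower bounds fix all magnitudes before the signs are drawn. This is the main difficulty, because a hard instance has to be embedded into a reduced graph that is not yet known. One inequality (Lemma 2) resolves it and also yields the upper bounds. It shows that the reduced graph of one sample provides coordinates for the reduced graph of an independent sample.

## 2 The Maximum-Weight Connected Subgraph Problem with Random Signs

In the worst case the MWCSP can be solved in subexponential time for weights of moderate length [16]. Explanations of polynomial behavior need a model of the input. For vertex cover, Bläsius et al. [6] proved that one reduction rule followed by dynamic programming solves hyperbolic random graphs in polynomial time. In the other direction, Bennett, Reichman and Shinkar [4] showed that several problems on general graphs remain hard after random deletions. A change of computational power at a percolation threshold is known for faulty lattices in quantum computing [8].

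Throughout, $G=(V,E)$ is a planar graph with $n\ge4$ vertices, $\mathrm{tw}$ denotes treewidth, and logarithms are binary. An arithmetic operation on weights counts as one step. We fix $q\in(0,1)$, and constants may depend on $q$. The random set $F\subseteq V$ contains each vertex independently with probability $q$. Two kinds of instances are considered.

- An instance is *$F$-admissible* if $p_v\ge0$ for all $v\in F$. Otherwise the weights may depend on $F$ in any way. Independent weights with $\Pr(p_v\ge0)\ge q$ are covered, since $F$ can be obtained by thinning the set of non-negative vertices.
- For a *two-point instance*, integers $1\le a_v,b_v\le n^6$ are fixed first. Then $p_v:=a_v$ for $v\in F$ and $p_v:=-b_v$ for $v\notin F$.

A randomized algorithm *solves the two-point instances* on a class of graphs if, for each graph in the class and all $a,b$, it returns an optimal solution with probability at least $1/2$. The probability is taken over $F$ and the coins of the algorithm.

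We use two known results. Let $\Gamma_t$ be the grid on $\{1,\dots,t\}^2$ together with all diagonals $\{(i+1,j),(i,j+1)\}$ and with edges from $(t,t)$ to all other boundary points. An edge of $\Gamma_t$ with an end off the boundary changes each coordinate by at most one.

**Grid contraction theorem** ([13], see [11, Theorem 7.25]). *Every connected planar graph of treewidth at least $9t+5$ can be turned into $\Gamma_t$ by contracting edges.*

**BK inequality** [5]. *Let vertices be selected independently. The probability that given increasing events occur on pairwise disjoint sets of selected vertices is at most the product of their probabilities.*

### 2.1 Basic Reductions

The only reduction that we need is the test **NNIV** of [21], which also appears in [12]. It contracts an edge whose two ends have non-negative weight and adds up these weights. It is valid because a solution containing one end can take the other at no loss.

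Let $G_F$ be the graph obtained by contracting each component of $G[F]$ to a single vertex. We call the following procedure **Contract and Decompose** (**CD**): apply NNIV exhaustively, then run the dynamic program of the next proof.

**Lemma 1.** *CD solves every $F$-admissible instance in time $2^{O(\mathrm{tw}(G_F)+1)}\,n$.*

*Proof.* The reduced graph is a minor of $G_F$. A nice tree decomposition of width $O(\mathrm{tw}(G_F)+1)$, with empty root bag, can be found within the stated time [19].

For a node of the decomposition and a subset $U$ of its bag, consider the vertex sets $S$ of the processed subgraph that meet the bag in $U$ and whose components all meet $U$. Store the induced partitions of $U$ with the weights $p(S)$. These tables obey the recurrences of the Steiner tree algorithm in [7], with vertex weights in place of edge costs. The rank-based method of [7] keeps at most $2^{|U|}$ entries per table, in single-exponential time, and preserves the best connected completion.

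Every non-empty connected set is a candidate at the highest node whose bag it meets, and there $|U|=1$. Hence the best entry with $|U|=1$ is optimal. □

This motivates the *residual width*
$$\rho_q(G):=\max\{k\mid \Pr(\mathrm{tw}(G_F)\ge k)\ge 1/n\}.$$
With probability at least $1-1/n$, CD solves all $F$-admissible instances on $G$ in time $2^{O(\rho_q(G)+1)}n$.

### 2.2 Distances in the Reduced Graph

For $X,Y\subseteq V$, let $\tau_F(X,Y)$ be the least number of vertices outside $F$ on an $X$–$Y$ path, ends included. A path with $j$ vertices outside $F$ becomes a walk with at most $2j$ edges in $G_F$.

The next lemma shows that $\tau_F$ is rarely much larger than $\log(1/\Pr(\tau_F=0))$. The potential in its proof has the form of an Azéma–Yor martingale [3].

**Lemma 2.** *Consider any finite graph whose vertices belong to $F$ independently, with arbitrary probabilities. Let $\tau:=\tau_F(X,Y)$ and assume $\varphi:=\Pr(\tau=0)>0$. Then for all $s>0$*
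$$\mathbb E\big[(1+s)^{\tau}\big]\le\varphi^{-s}. \tag{1}$$

*Proof.* We inspect the vertices one at a time. The inspected vertices are kept in two disjoint sets $O$ and $C$, initially empty, and a counter $j$ starts at $0$. As long as $O\cap Y=\emptyset$, perform one of the following steps.

i) If an uninspected vertex lies in $X$ or has a neighbor in $O$, inspect the first such vertex. Add it to $O$ if it belongs to $F$, and to $C$ otherwise.

ii) If there is no such vertex, move all of $C$ to $O$ and increase $j$ by one.

Before a step ii), the first vertex outside $O$ on any $X$–$Y$ path lies in $C$. Such a path exists because $\varphi>0$. So $O$ grows in step ii), and the process ends after boundedly many steps. By induction, each vertex of $O$ is reached from $X$ by a path in $O$ with at most $j$ vertices outside $F$. At the end, therefore, $\tau\le j$.

Given the history, let $g$ be the probability that some $X$–$Y$ path has all its uninspected vertices in $F$. Let $h\le g$ be the probability that some such path also avoids $C$. Define
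$$\psi(g,h):=(1+s)g^{-s}-s\,h\,g^{-s-1},\qquad \Psi:=(1+s)^j\,\psi(g,h).$$
For $g\ge h$ one has $\partial\psi/\partial g=-s(1+s)g^{-s-2}(g-h)\le0$.

In step i), $g$ changes to a value $g'\ge g$ that does not depend on the outcome, and the new value of $h$ has expectation $h$. Since $\psi$ is affine in $h$, the new value of $\Psi$ has expectation $(1+s)^j\psi(g',h)\le\Psi$.

In step ii), $g$ is unchanged and $h$ jumps from $0$ to $g$. Since $\psi(g,0)=(1+s)\psi(g,g)$, the value of $\Psi$ is unchanged.

Thus $\Psi$ is a supermartingale. Initially $g=h=\varphi$ and $\Psi=\varphi^{-s}$. At the end $g=h=1$ and $\Psi=(1+s)^j\ge(1+s)^\tau$. □

With $s=1$, Markov's inequality gives
$$\Pr(\tau=0)\cdot\Pr(\tau\ge k)\le2^{-k}. \tag{2}$$

## 3 General Planar Graphs

This section shows that large residual width makes the two-point instances hard. Deriving hardness for an arbitrary graph class from its grid minors is a known approach, see for example [9]. There the graph that carries the gadgets is given. Here it is random, and the gadgets have to be placed in advance.

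We take $G$ to be connected. Otherwise the construction is carried out in one component, and all other vertices are treated as walls in the sense of Section 3.2.

### 3.1 Coordinates

Fix an integer $k=O(\log n)$ with $2^{-k}\le n^{-4}$ and $(1-q)^k\le n^{-2}$, and set $r:=2k$. A *chart* is a map $\pi:V\to V(\Gamma_t)$ with non-empty connected fibers whose contraction yields $\Gamma_t$. Call $F$ *tame* for $\pi$ if the ends of every path with interior in $F$ have images at distance at most $r$ in $\Gamma_t$.

**Lemma 3.** *If $\rho_q(G)\ge9t+5$, then there is a chart for which $F$ is tame with probability at least $1-1/n$.*

*Proof.* Let $F_0$ be an independent copy of $F$. Call a pair $x,y\in V$ bad if $\tau_F(x,y)=0$ and $\tau_{F_0}(x,y)\ge k$. By (2), a bad pair exists with probability at most $n^22^{-k}$. The event $\mathrm{tw}(G_{F_0})\ge9t+5$ has probability at least $1/n$. Hence we can fix an $F_0$ in this event for which a bad pair exists with probability at most $n^32^{-k}\le1/n$.

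Contract $G$ to $G_{F_0}$, and then to $\Gamma_t$. This defines $\pi$. Suppose that there is no bad pair, and consider a path with non-empty interior in $F$. Its first and last interior vertices $x,y$ satisfy $\tau_{F_0}(x,y)\le k-1$. Their images are thus at distance at most $2k-2$, and those of the two ends at distance at most $2k$. □

### 3.2 Transformation from the Rectilinear Steiner Tree Problem

Let $Q$ be the $m\times m$ grid graph. Given $R\subseteq V(Q)$ with $|R|\ge2$, the *rectilinear Steiner tree problem* (*RSTP*) asks for a smallest edge set of $Q$ that connects $R$. It is $\mathcal{NP}$-hard with $m$ given in unary [14].

Subdivide each edge of $Q$ by $\ell:=m^7$ new vertices, called *gates*. The original vertices are called *junctions*. The resulting graph $Q'$ is a subgraph of the grid on $\{1,\dots,m'\}^2$, where $m':=(m-1)(\ell+1)+1$. Set
$$t:=(8r+1)(m'+1)=O(m^8\log n).$$
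Assume $\rho_q(G)\ge9t+5$, so that in particular $n\ge t^2$, and fix the chart $\pi$ of Lemma 3. In this subsection, positions and distances of vertices refer to their images under $\pi$, in the maximum norm. We define:

- The *tile* $V_z$ of $z\in V(Q')$ consists of the vertices within distance $4r$ of the *center* $(8r+1)z$. Tiles are pairwise disjoint.
- The *skeleton* $\Sigma$ consists of the vertices on the straight segments between centers that are adjacent in $Q'$. It is connected.
- The *core* $K_z$ of a gate $z$ consists of the vertices within distance $2r$ of its center.
- A *wall* is a vertex that lies neither in $\Sigma$ nor in a core.

All tiles are more than $r$ away from the boundary of $\Gamma_t$. So if $F$ is tame, a path that starts in a tile and has its interior in $F$ ends within distance $r$ of its start.

For a gate $z$, let $\lambda\in[-4r,4r]$ be the coordinate along the skeleton, measured from the center. Split $\Sigma\cap V_z$ into $A_z$ ($\lambda\le-r$), $M_z$ ($|\lambda|<r$) and $B_z$ ($\lambda\ge r$). A *toll set* $T_z$ consists of $K_z\setminus\Sigma$ and a subset of $M_z$. It defines two random variables:

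- $\xi_z$ is the least number of vertices of $T_z\setminus F$ on an $A_z$–$B_z$ path in $G[K_z]$.
- $\eta_z$ is the same minimum over the $A_z$–$B_z$ paths in $G[V_z]$ that contain no wall outside $F$.

Clearly $\eta_z\le\xi_z\le n$. The $\eta_z$ are independent, since the tiles are disjoint. Although nothing is known about the graph inside a tile, each gate can be calibrated.

**Lemma 4.** *Each gate $z$ has a toll set for which $\mathbb E[\eta_z]\ge1/3$ and $\mathbb E[\eta_z^2]\le4/q$.*

*Proof.* Start with $T_z=K_z\setminus\Sigma$, for which $\xi_z=0$, and add the vertices of $M_z$ one at a time. Each addition multiplies $\Pr(\xi_z=0)$ by a factor of at least $q$, as one sees by conditioning on the new vertex being in $F$.

Once all of $M_z$ has been added, $\xi_z=0$ requires an $A_z$–$B_z$ path with interior in $F$. This is impossible for tame $F$, so it has probability at most $1/n$. We can therefore stop at a toll set with
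$$q/2\le\Pr(\xi_z=0)\le1/2 .$$

Apply Lemma 2 to $G[K_z]$, with the vertices outside $T_z$ regarded as members of $F$. It gives $\mathbb E[2^{\xi_z}]\le2/q$. Since $i^2\le2^{i+1}$ for all integers $i\ge0$, the second bound follows.

Now let $F$ be tame and $\eta_z=0$, and take an inclusion-minimal path that attains this value. Its interior lies in $F\cup M_z$, and by tameness it meets $M_z$. Each of its vertices is joined to $M_z$ by a subpath with interior in $F$, so the path lies in $K_z$. Hence $\xi_z=0$. It follows that $\Pr(\eta_z\ge1)\ge1/2-1/n\ge1/3$. □

**Transformation 1** (RSTP to MWCSP).
**Input:** *A set $R\subseteq V(Q)$, and $G$ with the chart $\pi$ and the toll sets of Lemma 4*
**Output:** *A two-point instance on $G$*

1. *Set $a_v:=n^4$ if $v\in\Sigma\cap V_z$ for a junction $z\in R$, and $a_v:=1$ otherwise.*
2. *For each gate $z$, set $b_v:=\beta_z:=\lceil n^2/\mathbb E[\eta_z]\rceil$ for all $v\in T_z$.*
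3. *Set $b_v:=n^6$ for all walls, and $b_v:=1$ for all remaining vertices.*
4. *Draw $F$ and return the resulting instance.*

We say that $S\subseteq V$ *crosses* a gate $z$ if $G[S\cap V_z]$ contains a path from $\lambda=-4r$ to $\lambda=4r$. Let $E_S$ be the set of edges of $Q$ all of whose gates are crossed by $S$.

**Lemma 5** (RSTP to MWCSP). *With probability $1-O(1/m)$, for every optimal solution $S$ to the instance of Transformation 1, the set $E_S$ is an optimal solution to the RSTP.*

*Proof.* For an edge $e$ of $Q$, let $W_e:=\sum_z\beta_z\eta_z$, where $z$ runs over the $\ell$ gates of $e$. By Lemma 4 we have $\beta_z\le3n^2$. Each summand has mean in $[n^2,n^2+n]$ and variance at most $36n^4/q$. Put $\varepsilon:=1/(10m^2)$, and note that $1/n\le\varepsilon/2$. By Chebyshev's inequality,
$$|W_e-\ell n^2|\le\varepsilon\ell n^2 \tag{3}$$
fails with probability at most $144/(q\varepsilon^2\ell)=O(m^{-3})$. There are at most $2m^2$ edges.

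Call a vertex of weight $n^4$ heavy. The tile of a junction contains at least $4r$ skeleton vertices. So the tile of a given $z\in R$ lacks a heavy vertex with probability at most $n^{-2}$.

Thus, with probability $1-O(1/m)$, the set $F$ is tame, (3) holds for all $e$, and each $z\in R$ has a heavy vertex in its tile. Assume this from now on. Let $\kappa$ be the number of heavy vertices and let $S$ be optimal.

i) *$E_S$ connects $R$.* We have $p(\Sigma)\ge\kappa n^4-3n^3>(\kappa-1)n^4+n$. Therefore $S$ contains all heavy vertices. It contains no wall outside $F$, since it would then have negative weight.

From any vertex of $S$, follow a path in $S$ to the first vertex that is not a wall. Tameness shows that all of $S$ is within distance $r$ of the skeleton or of a core. Hence $S$ lies in the union of the tiles. It touches the border of a tile only within distance $r$ of a point where the skeleton leaves that tile. So an edge of $G[S]$ between distinct tiles joins tiles that are adjacent in $Q'$.

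Consequently, a path in $S$ that passes from one junction tile to a different one crosses all gates of an edge between these junctions. Since $S$ is connected and meets the tile of every $z\in R$, the set $E_S$ connects $R$.

ii) *Upper bound on $p(S)$.* Let $S$ cross the gate $z$. Consider the initial part of a crossing path, up to its first vertex with $\lambda=-2r$. By tameness, one of its interior vertices is not in $F$. This vertex is neither a wall nor in the core, so it belongs to $A_z$. By symmetry the path also meets $B_z$. Hence $S$ contains at least $\eta_z$ vertices of $T_z\setminus F$, and (3) gives
$$p(S)\le\kappa n^4+n-|E_S|(1-\varepsilon)\ell n^2 .$$

iii) *Lower bound on $p(S)$.* Let $E^*$ be an optimal solution to the RSTP. For each junction $z$ that it covers, take $\Sigma\cap V_z$. For each of its gates, take $A_z$, $B_z$ and a path that attains $\eta_z$. The union is connected and contains all heavy vertices. Thus
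$$p(S)\ge\kappa n^4-n-|E^*|(1+\varepsilon)\ell n^2 .$$

Together, ii) and iii) give $|E_S|-|E^*|\le4m^2\varepsilon+2/(\ell n)<1$. □

### 3.3 Impact on Exact Solving

The main theorem uses the following hypothesis, in which $\delta$ may be arbitrarily small.

**(H)** *There is a $\delta>0$ such that, for all large $N$, no Boolean circuit of size $2^{N^\delta}$ decides SAT on inputs of length $N$.*

**Theorem 6.** *Let $\mathcal C$ be any class of planar graphs and let $q\in(0,1)$.*

*a) Under (H), the following statements are equivalent.*

1. *Some randomized algorithm solves the two-point instances on $\mathcal C$ in time $2^{(\log n)^{O(1)}}$.*
2. *The graphs $G\in\mathcal C$ satisfy $\rho_q(G)\le(\log n)^{O(1)}$.*
3. *For each $G\in\mathcal C$, with probability at least $1-1/n$, CD solves all $F$-admissible instances in time $2^{(\log n)^{O(1)}}$.*

*b) Assume that for every large $w$ there is a $G\in\mathcal C$ with $w^{O(1)}$ vertices and $\rho_q(G)\ge w$. Then no randomized polynomial-time algorithm solves the two-point instances on $\mathcal C$, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*

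*Proof.* Suppose that an algorithm solves the two-point instances on $\mathcal C$ in time $T(n)$. Let $m$ be large and let $G\in\mathcal C$ satisfy
$$\rho_q(G)\ge c\,m^8\log n, \tag{4}$$
where the constant $c$ is chosen so that Section 3.2 applies.

The graph, the chart, the toll sets and the numbers $\beta_z$ do not depend on $R$. They can be built into a circuit, along with $O(\log n)$ binary digits of $q$ for sampling $F$. Given $R$, the circuit applies Transformation 1, runs the algorithm and computes $E_S$. By Lemma 5, this set is optimal with probability at least $1/3$.

Repeat this $O(m^2)$ times and keep the smallest set that connects $R$. The failure probability is then below $2^{-m^2}$. As in [1], one choice of the random bits works for all $R$. Thus the RSTP on the $m\times m$ grid has circuits of size $(n+T(n))^{O(1)}$.

For b), take $w=m^9$. Then (4) holds for all large $m$ with $n=m^{O(1)}$, and the circuits have polynomial size.

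For a), Lemma 1 shows that 2 implies 3, and 3 clearly implies 1. Suppose that 1 holds and 2 fails. Then $\mathcal C$ contains a sequence of graphs with $\rho_q\to\infty$ and $\log n=\rho_q^{o(1)}$. For each of them take the largest $m$ that satisfies (4). Along the sequence, $m\to\infty$ and $\log n=m^{o(1)}$, so the circuits have size $2^{m^{o(1)}}$.

For some constant $\gamma>0$, SAT on inputs of length $N=\lfloor m^\gamma\rfloor$ reduces to the RSTP on the $m\times m$ grid. Hence SAT has circuits of size $2^{N^{o(1)}}$ for infinitely many $N$, contrary to (H). □

## 4 Lattices and Triangulations

By Theorem 6, it remains to determine the residual width, which is a question about percolation. At criticality, passage times in the square lattice are known to grow logarithmically [10]. For general planar graphs, Glazman, Harel and Zelesko [15] proved that site percolation with parameter at most $1/2$ has either no infinite cluster or infinitely many. We need quantitative statements about finite graphs, and derive them from Lemma 2.

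### 4.1 Periodic Lattices

A *lattice* $\Lambda$ is a connected straight-line plane graph that is invariant under translations by $\mathbb Z^2$ and has finitely many orbits of vertices and edges. Let $\Lambda_L$ be the subgraph induced by the vertices in $[0,L]^2$, so that $n=\Theta(L^2)$. Let $q_c$ be the infimum of those $q$ for which $\Lambda[F]$ has an infinite component with positive probability. For the triangular lattice $q_c=1/2$ [18], and for the square lattice $q_c\approx0.593$.

**Theorem 7.** *Let $\Lambda$ be a lattice and $q\in(0,1)$.*

*a) If $q\ge q_c$, then with probability at least $1-1/n$, CD solves all $F$-admissible instances on $\Lambda_L$ in polynomial time.*

*b) If $q<q_c$, then no randomized polynomial-time algorithm solves the two-point instances on the graphs $\Lambda_L$, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*

*Proof.* a) We first recall an argument of Hammersley [17]. Consider the disc of radius $d\ge1$ around a vertex $x$. Count the vertices $y$ outside the disc that are reached from $x$ by a path whose other vertices lie in $F$ and in the disc. Let $\nu(x)$ be the expected count.

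If $\max_x\nu(x)<1$, then cutting a path at its successive exits from such discs and applying the BK inequality shows that all components of $\Lambda[F]$ are almost surely finite. The maximum is continuous in $q$, so it is at least $1$ for all $q\ge q_c$. There are only $O(d)$ candidates $y$. Hence, for some $x$, the component of $x$ reaches distance $d-O(1)$ with probability $\Omega(1/d)$. The same holds for every vertex, because it is joined to a translate of $x$ by a path of bounded length.

Let $Y$ be the set of vertices of $\Lambda_L$ with a neighbor outside $[0,L]^2$. Taking $d=3L$ gives $\Pr(\tau_F(x,Y)=0)=\Omega(1/L)$ for all vertices $x$ of $\Lambda_L$. By (2), with probability greater than $1-1/n$, all of them satisfy $\tau_F(x,Y)=O(\log n)$.

The set $Y$ lies on the outer face. Joining it to one new vertex thus turns $(\Lambda_L)_F$ into a planar graph of radius $O(\log n)$. The treewidth of a planar graph is at most three times its radius plus one [22]. Lemma 1 completes the proof.

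b) For $q<q_c$, the size of the component of a vertex in $\Lambda[F]$ has an exponential tail [2]. So with probability at least $1/2$, all components of $\Lambda_L[F]$ have diameter $O(\log L)$.

Fix paths from a vertex $x$ to $x+(1,0)$ and to $x+(0,1)$. Their translates form connected horizontal and vertical lines of bounded width. Choose $w=\Omega(L/\log L)$ lines of each kind in $\Lambda_L$, spaced by a large multiple of $\log L$, such that each horizontal line meets each vertical one. Parallel lines remain disjoint in $(\Lambda_L)_F$.

The unions of a horizontal and a vertical line are connected and pairwise intersecting. Every tree decomposition therefore has a bag that meets all of them, and this bag has at least $w$ vertices. Thus $\rho_q(\Lambda_L)\ge w-1$, and Theorem 6 b) applies. □

### 4.2 Arbitrary Triangulations

For triangulations, neither periodicity nor a bound on the degrees is needed. Two definitions prepare the proof.

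For $x\in V$ and $i\ge0$, let $D(x,i)$ be the set of vertices $v$ that are reached from $x$ by a path with at most $i$ vertices outside $F\cup\{v\}$. Every prefix of such a path is again of this kind. So $D(x,i)$ is connected. Moreover, the event $D(x,i)=X$ depends only on $F\cap X$. Indeed, the paths that certify the members of $X$ stay in $X$, and a path that leaves $X$ can be cut at its first vertex outside $X$.

For disjoint non-adjacent sets $X,Y\subseteq V$, a *link* is a path in $G-(X\cup Y)$ from a neighbor of $X$ to a neighbor of $Y$. Call $(X,Y)$ a *$k$-obstacle* if

- there are $k$ disjoint links that avoid $F$, and
- every link has at least $k$ vertices outside $F$.

**Lemma 8.** *Let $G$ be a connected loopless plane multigraph whose faces are all triangles, and let $k\ge1$ be an integer. If $\mathrm{tw}(G_F)\ge302k$, then $(D(x,i),D(y,j))$ is a $k$-obstacle for some $x,y\in V$ and $i,j<n$.*

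*Proof.* Let $B$ be a block of $G_F$ of maximum treewidth. Call the vertices that represent components of $G[F]$ *hubs*. No two hubs are adjacent.

i) *The neighborhood $N_B(u)$ of a hub $u\in V(B)$ is connected.* Let $K$ be the component that $u$ represents. As $B-u$ is connected, $N_B(u)$ lies in one component $Z$ of $G-K$. The edges between $Z$ and $K$ form a minimal cut, and hence a cycle of the dual graph. Consecutive edges of this cycle lie on a common triangle, so their ends in $Z$ are equal or adjacent.

Thus the set $Z'\supseteq N_B(u)$ of neighbors of $K$ in $Z$ is connected. Then $Z'\cup\{u\}$ induces a 2-connected subgraph of $G_F$ that shares an edge with $B$. Therefore $Z'=N_B(u)$.

For a non-empty connected set $U\subseteq V(B)$, let $\hat U$ arise by replacing each hub $u\in U$ with $N_B(u)$. By i), $\hat U$ is a non-empty connected subset of $V\setminus F$.

ii) *Lines that avoid $F$.* Set $t:=33k$, so that $9t+5\le302k$. Contract $G$ to $G_F$, contract everything outside $B$ into the cut vertices of $B$, and contract $B$ to $\Gamma_t$. Let $\pi$ be the resulting chart.

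For $a\equiv2\pmod3$, let $U_a$ be the set of vertices of $B$ that are mapped to $\{2,\dots,t-1\}\times\{a\}$, and call $\hat U_a$ a *horizontal line*. Its image lies in the rows $a-1$, $a$ and $a+1$, so the $11k$ horizontal lines are disjoint. *Vertical lines* are defined likewise. Each horizontal line meets each vertical line, since both contain $\hat U$ for the fiber $U\subseteq V(B)$ at their crossing.

iii) *The sets $X$ and $Y$.* Choose non-hubs $x,y\in V(B)$ whose images are within distance $1$ of $(10k,10k)$ and $(25k,10k)$, respectively. Then $D(x,0)=\{x\}$. Let $i<n$ be minimal such that the image of $X:=D(x,i)$ contains a point at distance at least $3k$ from $\pi(x)$ in the maximum norm. Define $Y:=D(y,j)$ in the same way.

Each vertex of $X$ is joined to $D(x,i-1)$ by a path with interior in $F$, whose image has at most two edges. The same holds for $Y$. Consequently
$$\pi(X)\subseteq[7k-2,13k+2]^2,\qquad\pi(Y)\subseteq[22k-2,28k+2]\times[7k-2,13k+2].$$
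A walk in $\Gamma_t$ between these squares has at least $7k-3$ edges if it meets the boundary, and at least $9k-4$ otherwise. Both numbers are at least $2k+2$. So $X$ and $Y$ are disjoint and non-adjacent. A link with $l$ vertices outside $F$ yields such a walk with at most $2l+2$ edges, whence $l\ge k$.

iv) *Disjoint links.* The set $\pi(X)$ meets at least $3k$ consecutive rows or columns, say rows. Among them are $k$ rows with index $a\equiv2\pmod 3$. For each such $a$, follow a path in $X$ from $x$ to its first vertex $v$ that is mapped to row $a$. Then $v$ is a non-hub in $U_a$, or it belongs to a hub $u\in U_a$. In the second case the predecessor of $v$ lies in $N_B(u)$, because neighbors of $u$ outside $B$ have the same image as $u$. In both cases $X$ meets $\hat U_a$.

Hence $X$ meets $k$ disjoint lines, and so does $Y$. A set of fewer than $k$ vertices misses a line that meets $X$, a line that meets $Y$, a horizontal line and a vertical line. The union of these four lines is connected. By Menger's theorem, $G-F$ contains $k$ disjoint $X$–$Y$ paths, and each of them contains a link. □

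**Theorem 9.** *Let $G$ be a connected plane graph with $f$ non-triangular faces, and let $q\ge1/2$. For all integers $k\ge1$,*
$$\Pr\big(\mathrm{tw}(G_F)\ge302k\big)\le2^f(3n)^4(k+1)^{-k/2}. \tag{5}$$
*If $f=O(\log n)$, then CD has expected running time $n^{1+O(1/\log\log n)}$, however the $F$-admissible weights are chosen.*

*Proof.* Enlarging $F$ replaces $G_F$ by a minor, so we may assume $q=1/2$.

First let $f=0$. Fix disjoint non-adjacent sets $X,Y$, and let $\varphi$ be the probability that some link lies in $F$. By symmetry, $\varphi$ is also the probability that some link avoids $F$. If $\varphi=0$, then $(X,Y)$ is never a $k$-obstacle.

Otherwise the first condition for an obstacle has probability at most $\varphi^k$, by the BK inequality. The second has probability at most $(k+1)^{-k}\varphi^{-k}$, by Lemma 2 with $s=k$ in $G-(X\cup Y)$. The probability that both hold is at most the geometric mean of these two bounds, namely $(k+1)^{-k/2}$.

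Whether $(X,Y)$ is an obstacle depends only on $F\setminus(X\cup Y)$. It is thus independent of the event that $D(x,i)=X$ and $D(y,j)=Y$. Hence $(D(x,i),D(y,j))$ is a $k$-obstacle with probability at most $(k+1)^{-k/2}$. Summing over $x,y,i,j$ and applying Lemma 8 gives the bound $n^4(k+1)^{-k/2}$.

For general $f$, insert a vertex into each non-triangular face and join it to all corners of that face. The resulting multigraph has only triangular faces and at most $3n$ vertices. With probability $2^{-f}$ its random set avoids the new vertices. Conditioned on this event, the set is distributed as $F$, and the contracted graph contains $G_F$. This proves (5).

Finally, let $f=O(\log n)$. There is a $k_0=O(\log n/\log\log n)$ such that the right-hand side of (5) is at most $(k+1)^{-k/4}$ for all $k\ge k_0$. By Lemma 1, the expected running time is at most
$$n\Big(2^{O(k_0)}+\sum_{k\ge k_0}2^{O(k)}(k+1)^{-k/4}\Big)=n\,2^{O(k_0)} .$$
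□

Unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, Theorem 7 b) shows that neither assumption of Theorem 9 can be dropped. Boxes of the triangular lattice have one non-triangular face and are hard for every $q<1/2$. Subdividing the edges of the square lattice brings $q_c$ arbitrarily close to $1$, so general planar graphs are hard for every $q<1$.

## 5 The Prize-Collecting Steiner Tree Problem

The *prize-collecting Steiner tree problem* (*PCSTP*) has edge costs and prizes $p_v\ge0$. It asks for a tree that minimizes the cost of its edges plus the prizes of the vertices that it omits. The case of uniform edge costs includes the PUCNU test set, which was the hardest one in [21].

**Corollary 10.** *Theorems 6, 7 and 9 hold for the PCSTP in which all edges have the same cost $c$, with $p_v-c$ in the role of the weight of $v$. Their upper bounds also hold if the tree has to contain a given root.*

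*Proof.* A tree with vertex set $S$ has objective value
$$c(|S|-1)+p(V\setminus S)=p(V)-c-\sum_{v\in S}(p_v-c).$$
So the problem is equivalent to the MWCSP with weights $p_v-c$. Every two-point instance arises in this way with $c=n^6$. A root can be enforced by raising its prize, which preserves $F$-admissibility. □

## 6 Conclusions and Outlook

For planar graphs with random signs and arbitrary magnitudes, and under (H), the treewidth left by one elementary test decides whether the MWCSP can be solved in quasi-polynomial time. On lattices, and assuming $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$, the polynomial range ends exactly at the percolation threshold, which itself lies on the easy side.

Several questions remain open. The lower bounds use weights that are not identically distributed. For identically distributed weights, tests that exploit magnitudes, such as the bottleneck and dual-ascent tests of [21], may well succeed below the threshold. Theorem 6 a) does not separate polynomial from quasi-polynomial time. For triangulations at $q=1/2$ we proved residual width $O(\log n/\log\log n)$, whereas squares that avoid $F$ in the triangular lattice give only the lower bound $\Omega(\sqrt{\log n})$. Finally, our theorems do not cover non-planar benchmark instances. There the edge deletion tests of [21] can reduce the treewidth further, and a characterization would have to take them into account.
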